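# A Short Convergence Proof for a Multiplicative Weights Solver for Resource Allocation Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bateni, Ciocan, Farias and Mirrokni solve a resource allocation linear program by averaging the solutions of relaxations that have a single resource constraint. Their main theorem bounds the number of relaxations needed. We give a self-contained convergence proof whose only analytic ingredient is one use of $r\ge 1+\ln r$. It needs no regret theorem and has no second-order term.

The printed theorem requires correction, as we show by example. After fixing the sign of the update and the definition of the average, we prove two forms of it for a program with $A$ resources and width $\rho$. With the printed step size, $16\rho^2\ln A/\delta^2$ rounds give at least the optimal revenue and exceed no budget by more than $\delta$. If all budgets are at most $1$ and $\delta\le 8$, the printed count $16\rho\ln A/\delta^2$ suffices with the step multiplied by $\rho$.

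## 1. Introduction

An ad network assigns impressions to advertisers with limited budgets. The fractional version of this task is a linear program in which only the budgets tie the impression types together. Bateni, Ciocan, Farias and Mirrokni (henceforth BCFM) replace all budget constraints by one weighted sum, solve the resulting program by sorting, adjust the weights, and repeat. Their main guarantee, Theorem 2 of their paper, says that the average solution soon becomes nearly feasible while earning at least the optimal revenue. Its proof cites the general multiplicative weights theorem of Arora, Hazan and Kale.

This note contains the following.

1. **A direct convergence proof** (Section 3.2). We divide the weight update by the *new* weight. The resulting identity is linear in the ratio of consecutive weights, and two lower bounds on that ratio make it telescope. One inequality gives both the $\rho^2$ bound for arbitrary budgets and the bound linear in $\rho$ for budgets at most $1$ and $\delta\le8$. Both keep BCFM's constant $16$.

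2. **A correction to the statement** (Section 3.3). The printed update has the wrong sign, and the printed average lacks the factor $1/T$. Even with these fixed, the printed step size and round count are incompatible. Our Theorem 2(a) keeps the step size, and Theorem 2(b) keeps the round count.

For completeness, Section 3.1 also proves BCFM's $O(E\log E)$ bound for solving one relaxation on $E$ edges. That argument is classical, and the convergence proof does not depend on it. We do not treat BCFM's separate results on online auctions.

### 1.1. Literature Review

**Analyses of multiplicative weights.** The method belongs to the framework of Plotkin et al. [1995]. The usual proofs bound the total weight from above and then relate a single weight to the consumption of its resource. We keep this outline. The shortest earlier versions known to us are these.

- Arora et al. [2012] prove a regret bound from $1+z\le e^z$, two convexity inequalities and two second-order estimates of the logarithm. To get linear dependence on the width, they then split the rounds by the sign of the violation.
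- Cesa-Bianchi et al. [2007] shorten the regret proof with the lemma $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. Gaillard et al. [2014] combine this lemma with a total weight that does not grow, an observation we also use. This route leaves a sum of squared violations. Linear dependence on the width takes a further inequality for the squares, which are then absorbed into the linear term; see Kolmogorov [2026, equations (4) and (7)].
- Young [1995] is closest to our proof, since he also works with nonnegative consumption. He uses $1+z\le e^z$, the bound $(1+\epsilon)^z\le1+\epsilon z$ on $[0,1]$, and the Chernoff exponent. When all budgets are equal, the update below is his up to rescaling. For unequal budgets it is different.

Zuzic [2021] gives another direct analysis, based on the smooth maximum. Diakonikolas and Kornowski [2026] obtain width-independent rates with a different algorithm.

The three proofs listed above are already short, and neither the order of our bounds nor the inequality $r\ge1+\ln r$ is new. The simplification is identity (4) below. With it, a single tangent-line inequality replaces the estimates just listed. No squares or signs have to be tracked, and unequal or zero budgets need no extra work.

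**Multiple-choice knapsack.** Each relaxation is a linear multiple-choice knapsack problem. Its solution by pruning and sorting goes back at least to Sinha and Zoltners [1979] and Glover and Klingman [1979], and Dyer [1984] solves it in linear time. We certify optimality with the multiplier argument of Everett [1963].

## 2. The Resource Allocation Linear Program

We are given a bipartite graph with $E$ edges, and $i(e)$ denotes the source of edge $e$. Every source has at least one edge. All data are nonnegative.

**Demand.** Source $i$ has $D_i$ units to allocate. The possible allocations form the convex set
$$\mathcal X=\Big\{x\ge0:\ \sum_{e:\,i(e)=i}x_e\le D_i\ \text{ for all } i\Big\}.$$

**Resources.** There are $A$ resources, and resource $a$ has budget $B_a$. Its *load* and *violation* under $x$ are
$$u_a(x)=\sum_e c_{a,e}x_e,\qquad v_a(x)=u_a(x)-B_a .$$

**Revenue.** A unit on edge $e$ earns $p_e$. The program is
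$$\mathrm{OPT}=\max\{p\cdot x:\ x\in\mathcal X,\ v_a(x)\le0\text{ for all }a\}.\tag{1}$$

**Width.** Let $\rho=\max_a\max_{x\in\mathcal X}|v_a(x)|$. We assume $\rho>0$, since otherwise the resource constraints are vacuous. Taking $x=0$ shows that $B_a\le\rho$ for all $a$.

## 3. The Solver and Its Analysis

For positive weights $w$, let Relax($w$) be the program
$$\max\Big\{p\cdot x:\ x\in\mathcal X,\ \sum_a w_av_a(x)\le0\Big\}.\tag{2}$$
Given a step size $\eta>0$ and a number of rounds $T\ge1$, the solver runs as follows.

1. Set $w_a^1=1$ for every resource $a$.
2. For $t=1,\dots,T$, let $x^t$ be any optimal solution of Relax($w^t$), and set
$$w_a^{t+1}=w_a^t\,\big(1+\eta\,v_a(x^t)\big).\tag{3}$$
3. Return $\bar x=\frac1T\sum_{t=1}^T x^t$.

BCFM rescale the weights to sum to one in each round. This does not change (2), so we omit it.

### 3.1. Solving One Relaxation

Put $c_e=\sum_a w_ac_{a,e}$ and $B=\sum_a w_aB_a$, so that the weighted constraint reads $c\cdot x\le B$. Give each source an idle edge of cost and revenue zero. We may then require source $i$ to allocate exactly $D_i$ units. For edges $e,f$ of one source with $c_e<c_f$, define the *slope* $s(e,f)=(p_f-p_e)/(c_f-c_e)$.

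1. **Prune.** List each source's edges by increasing cost, keeping one edge of largest revenue for each cost. While there are consecutive edges $e,f,g$ with $s(e,f)\le s(f,g)$, delete $f$. Call each remaining consecutive pair a *move*. The slopes of a source's moves now strictly decrease along its list.
2. **Sort.** Order all moves of positive slope by decreasing slope.
3. **Fill.** Put each source's units on its first edge, which has cost zero. Perform the sorted moves in turn, where move $(e,f)$ shifts its source's units from $e$ to $f$. If a move would take the total cost above $B$, perform only the fraction that brings the cost to $B$, and stop.

Step 3 is well defined because the moves of each source are met in the order of its list.

**Theorem 1.** *Given $c$ and $B$, this procedure solves Relax($w$) with $O(E\log E)$ arithmetic operations and comparisons.*

*Proof.* Deletions take linear time in a left-to-right scan with a stack, so sorting dominates the running time.

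Let $x$ be the output, which is feasible. Let $\lambda$ be the slope of the interrupted move, or $0$ if there is none. Then $\lambda\ge0$ and $\lambda(B-c\cdot x)=0$.

Call $p_e-\lambda c_e$ the *margin* of $e$. In passing from $e$ to a costlier edge $f$, the change in margin has the sign of $s(e,f)-\lambda$. A deleted edge $f$ therefore has margin at most that of $e$ if $\lambda\ge s(e,f)$, and at most that of $g$ otherwise. So pruning preserves each source's largest margin.

Every move of slope above $\lambda$ has been completed, and none of slope below $\lambda$ has been started. Hence $x$ uses only edges of largest margin at each source, and it maximizes $p\cdot y-\lambda\,c\cdot y$ over $y\in\mathcal X$. For every $y$ feasible in (2),
$$p\cdot y\le p\cdot y+\lambda(B-c\cdot y)\le p\cdot x+\lambda(B-c\cdot x)=p\cdot x.\qquad\blacksquare$$

### 3.2. Convergence of the Weight Updates

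**Lemma 1.** *Suppose that $\eta B_a<1$ for all $a$. Then every resource $a$ satisfies*
$$u_a(\bar x)\le(1+\eta\rho)\Big(B_a+\frac{\ln A}{\eta T}\Big).$$

*Proof.* The weights stay positive, since each factor in (3) is at least $1-\eta B_a$. In round $t$ their sum changes by $\eta\sum_a w_a^tv_a(x^t)$, which is at most zero by (2). Hence no weight ever exceeds $A$.

Fix $a$ and $t$, and let $r=w_a^t/w_a^{t+1}$. Dividing (3) by $w_a^{t+1}$ and rearranging gives
$$\eta\,u_a(x^t)\,r=1-(1-\eta B_a)\,r.\tag{4}$$
On the left use $r\ge1/(1+\eta\rho)$, which follows from (3). On the right use $r\ge1+\ln r$. Since $u_a(x^t)$ and $1-\eta B_a$ are nonnegative, we get
$$\frac{\eta\,u_a(x^t)}{1+\eta\rho}\le\eta B_a+(1-\eta B_a)\ln\frac{w_a^{t+1}}{w_a^t}.$$
Now sum over $t$. The logarithms add up to $\ln w_a^{T+1}\le\ln A$, so
$$\frac{\eta T\,u_a(\bar x)}{1+\eta\rho}\le\eta TB_a+\ln A.\qquad\blacksquare$$

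The main theorem follows by substituting the parameters.

**Theorem 2.** *Let $\delta>0$ and $\epsilon=\min\{\delta/(4\rho),\,1/2\}$. Suppose that either*

*(a) $\eta=\epsilon/\rho$ and $T\ge16\rho^2\ln A/\delta^2$; or*

*(b) all budgets are at most $1$, $\delta\le8$, $\eta=\epsilon$ and $T\ge16\rho\ln A/\delta^2$.*

*Then:*

1. *$\bar x\in\mathcal X$, and $u_a(\bar x)\le B_a+\delta$ for all $a$.*
2. *$p\cdot\bar x\ge\mathrm{OPT}$.*

*Proof.* Every point feasible in (1) is feasible in (2). Thus each $x^t$ lies in $\mathcal X$ and earns at least OPT, and the same holds for their average.

It remains to bound the violations. If $\delta\ge\rho$, then $v_a(\bar x)\le\delta$ by the definition of $\rho$. So let $\delta<\rho$, and put $\ell=\rho$ in case (a) and $\ell=1$ in case (b). In both cases $B_a\le\ell$, $\eta=\delta/(4\ell\rho)$ and $T\ge16\ell\rho\ln A/\delta^2$. Consequently $\eta B_a<1/4$ and $\eta\rho=\delta/(4\ell)\le2$. Lemma 1 gives
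$$v_a(\bar x)\le\eta\rho B_a+(1+\eta\rho)\frac{\ln A}{\eta T}\le\frac\delta4+3\cdot\frac\delta4=\delta.\qquad\blacksquare$$

Part (b) gives the rate announced in BCFM's introduction. If all budgets are positive, divide each resource constraint by its budget, and let $\rho$ be the width of the rescaled program. For $\delta\le8$ and $T\ge16\rho\ln A/\delta^2$, the allocation $\bar x/(1+\delta)$ is then exactly feasible and earns at least $\mathrm{OPT}/(1+\delta)$.

### 3.3. Why the Printed Statement Needs Correction

BCFM print the update factor $1-\epsilon v_a/\rho$, the output $\sum_t x^t$, and the condition $T\ge16\rho\log A/\delta^2$. Once the sign is reversed and the output is divided by $T$, their statement holds for $\rho\le1$ by Theorem 2(a). It does not hold in general.

**Example.** Take one source with $D=33$, one edge with revenue $1$, and two resources with budget $1$. A unit on the edge consumes one unit of the first resource and none of the second. Then $\rho=32$. For $\delta=1/2$, the printed step is $\eta=\epsilon/\rho=2^{-13}$, and the printed condition permits $T=2^{11}$.

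Let $q_t=w_2^t/w_1^t$, so that $q_1=1$. The relaxation has the unique solution $x^t=\min\{33,1+q_t\}$. Its violations are $\min\{32,q_t\}$ and $-1$.

With the printed sign, $q_t$ increases, so $v_1(\bar x)\ge1>\delta$. With the sign in (3),
$$q_{t+1}=q_t\,\frac{1-\eta}{1+\eta q_t}.$$
Thus $0<q_t\le1$, and $q_t$ falls by at most $2\eta$ per round. It follows that
$$v_1(\bar x)\ge1-\eta(T-1)>3/4>\delta .$$

No other step size makes the printed count valid without a normalization such as the one in (b). Multiply the consumption coefficients, the budgets and $\delta$ in the example by $2^{11}$. The printed condition now permits $T=1$. The first iterate does not depend on the step, and it exceeds the first budget by $2\delta$.

Some upper bound on $\delta$ is also needed in (b). Modify the original example to have $A$ resources of budget $1$, with only the first consumed, and $D=A$. The first iterate has violation $\rho=A-1$. For large $A$ this exceeds $\delta=4\sqrt{\rho\ln A}$, a value for which $T=1$ meets the count in (b).

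## 4. Conclusions and Future Directions

The convergence proof rests on two facts: the relaxed constraint keeps the total weight from growing, and identity (4) charges each round's load to the budget and to the change in the logarithm of one weight. Two points bear on the directions that BCFM propose.

(i) *Warm starts.* For arbitrary positive initial weights, the same proof gives Lemma 1 with $\ln A$ replaced by $\ln\big(\sum_b w_b^1/w_a^1\big)$. This cannot improve the bound for all resources at once, so showing a uniform benefit from warm starts needs another idea.

(ii) *Other relaxations.* Lemma 1 uses only that each iterate meets the weighted constraint and has loads in $[0,B_a+\rho]$. It therefore also applies when the source constraints are relaxed instead, with their number and width in place of $A$ and $\rho$. We do not know whether alternating the two relaxations helps.

## References

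S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

M. Bateni, D. F. Ciocan, V. Farias, and V. Mirrokni. A distributed solver for massive scale resource allocation linear programs. Manuscript.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

M. E. Dyer. An $O(n)$ algorithm for the multiple-choice knapsack linear program. *Mathematical Programming*, 29:57–63, 1984.

H. Everett. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014. arXiv:1402.2044.

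F. Glover and D. Klingman. A $O(n\log n)$ algorithm for LP knapsacks with GUB constraints. *Mathematical Programming*, 17:345–361, 1979.

V. Kolmogorov. Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.

S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20(2):257–301, 1995.

P. Sinha and A. A. Zoltners. The multiple-choice knapsack problem. *Operations Research*, 27(3):503–515, 1979.

N. E. Young. Randomized rounding without solving the linear program. In *SODA*, 1995. arXiv:cs/0205036.

G. Zuzic. A simple boosting framework for transshipment. arXiv:2110.11723, 2021.
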